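# Nonparametric Instrumental Variable Regression beyond Bounded Search Sets: Exact Rates for the Projected Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional gradient descent for nonparametric instrumental variable (NPIV) regression requires no smoothness of the structural function. It searches a bounded set, and its guarantee depends on how well the joint law of covariate and instrument is estimated. We determine how far this guarantee can be improved when the joint density is Sobolev smooth. With $\alpha,\beta$ the ratios of dimension to smoothness in the two variables and $a=4/(4+\alpha+\beta)$, the minimax projected risk has exact order $n^{-a}(\log n)^{a-3}$. For estimators that stay in a bounded set, the exact order is $n^{-a}+n^{-2/(2+\alpha)}$. Staying in a set known to contain the truth is therefore always suboptimal, and polynomially so when $\alpha>\beta$.

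## 1 Introduction

An instrument $Z$ allows the effect of a covariate $X$ on an outcome $Y$ to be studied under hidden confounding. The structural function $h^\star$ solves $\mathcal Ph^\star=r$, where $\mathcal Ph=\mathbb E[h(X)\mid Z]$ and $r=\mathbb E[Y\mid Z]$. As this equation is ill-posed, estimators are often judged by their residual, called the projected risk.

Fonseca, Peixoto and Saporito [1] minimize this risk with SAGD-IV, a projected stochastic gradient method in function space. Their search set may be an entire $L^\infty$ ball, and no measure of its complexity enters their bound. The statistical difficulty is moved to preliminary estimators of $r$, $\mathcal P$ and the density ratio $\Phi=p_{X,Z}/(p_Xp_Z)$. This suggests a model in which the law of $(X,Z)$ is smooth and $h^\star$ is only bounded. We find the best possible risk in that model, with and without a bounded search set.

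Section 2 describes the model. Section 3 gives the lower bounds and Section 4 the matching estimators. Proofs are in Appendix A, and Appendix B compares the rates with the bound of [1].

### 1.1 Previous work

Minimax theory for NPIV places smoothness or source conditions on $h^\star$ [2, 3, 4]. The standard lower bound reduces to a model with known operator [3]. Recent rates under weak identification also assume a smooth $h^\star$ [5]. Projected risk bounds for adversarial estimators [6, 7] depend on the complexity of the hypothesis class and give no rate for an $L^\infty$ ball. We know of no earlier minimax rate for the present model, nor of a separation between bounded and unrestricted NPIV estimators.

Our fitting criterion is the split-sample criterion of the many-instruments literature [8], used nonparametrically in [9]. The role of the square root of the number of instruments is known from [10].

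Several proof ideas come from other subjects. The hard instance is a randomly rotated version of the chain used against first-order methods [11, 12]. Its analysis uses the decay of inverses of band matrices [13], a Gaussian approximation in the spirit of [14], and tensorization of less noisy channels [15]. The lower bound for bounded estimators uses the second moment method [16]. Logarithmic gains from estimating polynomials appear in [17, 18]. Calling an expensive operator less often than a cheap one is the idea of gradient sliding [19], and averaging projections to obtain a small commutator is familiar from operator algebras [20].

### 1.2 Contribution

We obtain both minimax rates up to constant factors, for all $\alpha,\beta>0$.

| | General | $\alpha=\beta=1$ | $\alpha=3,\ \beta=1$ |
|---|---|---|---|
| Bound of [1], at best | $n^{-1/(2+\alpha+\beta)}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| Bounded estimators | $n^{-a}+n^{-2/(2+\alpha)}$ | $n^{-2/3}$ | $n^{-2/5}$ |
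| All estimators | $n^{-a}(\log n)^{a-3}$ | $n^{-2/3}(\log n)^{-7/3}$ | $n^{-1/2}(\log n)^{-5/2}$ |

The lower bound in the second row applies to SAGD-IV with any preliminary estimators, learning rates and number of iterations.

## 2 Problem setup and notation

We observe $n$ independent copies of $(X,Z,Y)$, where $(X,Z)\in[0,1]^{d_X}\times[0,1]^{d_Z}$ has density $f$. Let $(\phi_i)_{i\ge0}$ and $(\psi_k)_{k\ge0}$ be the real orthonormal trigonometric bases of the two cubes. Each starts with the constant and continues with cosine–sine pairs of nondecreasing frequency. Put $f_{ki}=\mathbb E[\psi_k(Z)\phi_i(X)]$ and $\mathcal H=\{h:\sup|h|\le1\}$. Fix $\alpha,\beta>0$ and $B\ge2$.

**Assumption 2.1 (The model $\mathcal M$).**

1. $\mathbb E[Y-h^\star(X)\mid Z]=0$ for some $h^\star\in\mathcal H$.
2. $|Y|\le B$, $f\le B$ and $p_Z\ge1/B$.
3. $\sum_{i,k}(i^{2/\alpha}+k^{2/\beta})f_{ki}^2\le B^2$.

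Item 3 describes a periodic Sobolev ball, with smoothness $d_X/\alpha$ in $x$ and $d_Z/\beta$ in $z$. As in [1], $\mathcal P$ need not be injective. We use the risk of [1] with quadratic loss,
$$\mathcal R(h)=\tfrac12\|\mathcal Ph-r\|_{L^2(Z)}^2,$$
so that $\mathcal R(h^\star)=0$. Throughout, $a=4/(4+\alpha+\beta)$.

Given a resolution $\delta$, let $p$ and $q$ be the largest even integers not exceeding $\delta^{-\alpha}$ and $\delta^{-\beta}$, and set
$$m=p\wedge q,\qquad \lambda=\sqrt{pq}/n.$$
We use two resolutions. The first is
$$\delta^2=n^{-a}\vee n^{-2/(2+\alpha)},\quad\text{for which}\quad c\delta^2\le (p\vee\sqrt{pq})/n\le\delta^2. \tag{1}$$
The second depends on an integer $L\asymp\log n$:
$$\delta^2=(L/n)^a,\quad\text{for which}\quad c\delta^2\le L\lambda\le\delta^2,\qquad \lambda/L^2\asymp n^{-a}(\log n)^{a-3}. \tag{2}$$

The constants $c,C>0$ depend only on $d_X,d_Z,\alpha,\beta,B$, and $n$ is always sufficiently large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(L)}$ for the sum of the $L$ largest singular values.

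## 3 The risk and its lower bounds

**Theorem 3.1 (All estimators).** Every estimator satisfies
$$\sup_{\mathcal M}\mathbb E\,\mathcal R(\hat h)\ge c\,n^{-a}(\log n)^{a-3}.$$
This remains true if the estimator is given $r$.

**Theorem 3.2 (Bounded estimators).** For every $R$ there are $c_R>0$ and $n_R$ such that, for $n\ge n_R$, every estimator with $\sup_{\mathcal M}\mathbb E\|\hat h\|_{L^2(X)}^2\le R^2$ satisfies
$$\sup_{\mathcal M}\mathbb E\,\mathcal R(\hat h)\ge c_R\big(n^{-a}+n^{-2/(2+\alpha)}\big).$$

*Remark 3.3.* Both theorems allow randomized estimators, and the hard laws have uniform marginals. Extra samples of $Z$, such as those that drive SAGD-IV, therefore do not help.

The logarithm in Theorem 3.1 comes from a chain of $L\asymp\log n$ links hidden in $\mathcal P$. Each link has squared strength of order $\lambda$, just below the level at which it emerges from the noise. Smoothness permits this when $L\lambda\lesssim\delta^2$. The function $r$ reveals one end of the chain, but the sign of the other end cannot be recovered, and this costs $\lambda/L^2$.

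## 4 Algorithms: implementation and theory

### 4.1 An estimator in the search set

The *level* of $\phi_i$ is the least $j\ge0$ with $i\le2^{j\alpha}p$. That of $\psi_k$ is the least $j\ge0$ with $k\le2^{j\beta}q$. Keeping levels up to $J$, define
$$\boldsymbol\phi=(Y,\phi_0(X),\phi_1(X),\dots)^\top,\qquad \boldsymbol\psi=(\psi_0(Z),\psi_1(Z),\dots)^\top,\qquad A=\mathbb E[\boldsymbol\psi\boldsymbol\phi^\top].$$
The $Y$ coordinate has level $0$ and unit vector $\mathbf e$. A vector $\theta=(-1,\theta_0,\theta_1,\dots)$ represents $h_\theta=\sum_i\theta_i\phi_i$. Conversely, $\theta(h)$ denotes $-1$ followed by the retained coefficients of $h$.

We split the data into a constant number of folds. This does not affect rates, so from now on each fold has size $n$. With $\hat A_1,\hat A_2$ the empirical versions of $A$ on two folds, put
$$\hat Q(\theta)=\langle\hat A_1\theta,\hat A_2\theta\rangle .$$
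Let $\hat h_{\mathcal H}$ minimize $\hat Q(\theta(h))$ over $h\in\mathcal H$, with $J=0$ and resolution (1).

### 4.2 Leaving the search set

Take resolution (2) with $L=\lfloor c_0\log n\rfloor$, and let $J=\lfloor(\log_2m)/(2\beta)\rfloor$. We work on the direct sum of the spaces of $\boldsymbol\phi$ and $\boldsymbol\psi$, called the $X$ side and the $Z$ side.

Let $\Pi_j$ project on levels at most $j$, with $\Pi_{-1}=0$. Let $\Omega$ be diagonal, equal to $8^{-(\alpha+\beta)j}$ on level $j$, and let $\Sigma=\operatorname{diag}(I,-I)$. For a constant $\rho\in(0,1]$, define
$$\mathcal A=\frac{\rho}{\sqrt\lambda}\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad \Gamma=(I+\Omega\mathcal A\Omega)^{-1},$$
$$T=\Sigma\Omega^{-1}(I-\Gamma)\Omega^{-1},\qquad T_j=\Pi_jT\Pi_j-\Pi_{j-1}T\Pi_{j-1}.$$

A *word* is a possibly empty sequence $\mathbf j=(j_1,\dots,j_k)$ in $\{0,\dots,J\}$. Its *cost* is $|\mathbf j|=\sum_l(j_l+1)$, and its *candidate* is
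$$g_{\mathbf j}=\Omega\Gamma\Omega^{-1}T_{j_1}\cdots T_{j_k}\mathbf e.$$
High levels cost more because they amplify sampling noise more. At most $2^{k-1}$ words have cost $k\ge1$, so at most $4^L$ have cost at most $2L$.

> **Algorithm 1.**
> **Input:** $\ell+1$ pairs of folds.
>
> 1. On each of the first $\ell$ pairs, form $\hat{\mathcal A}$ by replacing $A^\top$ with $\hat A_1^\top$ and $A$ with $\hat A_2$. Compute the resulting $\hat g_{\mathbf j}$ for $|\mathbf j|\le2L$. Set to zero any candidate that is undefined or has norm above $n$.
> 2. Let the columns of $G$ be $\mathbf e$ and the $X$ sides of all these candidates.
> 3. On the last pair, let $\hat\gamma$ minimize $\hat Q(G\gamma)$ subject to $\|\gamma\|\le64^L$ and $\langle\mathbf e,G\gamma\rangle=-1$.
>
> **Output:** $\hat h=h_{G\hat\gamma}$.

### 4.3 Risk bounds

**Theorem 4.1.** The estimator $\hat h_{\mathcal H}$ satisfies
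$$\sup_{\mathcal M}\mathbb E\,\mathcal R(\hat h_{\mathcal H})\le C\big(n^{-a}+n^{-2/(2+\alpha)}\big).$$

**Theorem 4.2.** There are constants $\rho,c_0,\ell$ for which the output of Algorithm 1 satisfies
$$\sup_{\mathcal M}\mathbb E\,\mathcal R(\hat h)\le C\,n^{-a}(\log n)^{a-3}.$$

*Remark 4.3 (Optimal estimators diverge).* By Theorem 3.2, every sequence of estimators attaining the minimax rate has $\sup_{\mathcal M}\mathbb E\|\hat h\|^2_{L^2(X)}\to\infty$, although $|h^\star|\le1$. In particular, clipping an optimal estimator to $[-1,1]$ destroys its optimality.

## 5 Conclusion

For a smooth joint density, the guarantee of [1] can be improved by a power of $n$ inside the search set. It can be improved further only by leaving every bounded set, and both limits are now known up to constants. Our results concern quadratic loss, bounded outcomes and known smoothness. Algorithm 1 serves to establish the rate, and its constants are not practical. Adaptation and other losses remain open.

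## A Proofs

Auxiliary symbols are local to each subsection. We use standard concentration bounds for spheres and Gaussian matrices [22].

### A.1 Lower bounds

Let $1\le L\le3\log n$, $\vec\phi=(\phi_1,\dots,\phi_p)^\top$ and $\vec\psi=(\psi_1,\dots,\psi_q)^\top$. Since $p$ is even, $\|\vec\phi(x)\|^2=p$. Call $U\in\mathbb R^{p\times L}$, with columns $u_l$, *regular* if:

- its singular values lie in $[1/2,2]$;
- $\sup_x|u_l^\top\vec\phi(x)|\le\log n$ for every $l$;
- $\|u^\top\vec\phi\|_{L^1}\ge\|u\|/2$ for every $u$ in its range.

Define regularity of $W\in\mathbb R^{q\times L}$, with columns $w_l$, in the same way.

**Lemma A.1.** If the law of $U$ is invariant under orthogonal maps of $\mathbb R^p$ and the first condition always holds, then $U$ is regular with probability $1-o(1)$. The same holds for $W$.

*Proof.* For $u$ uniform on the sphere, $\mathbb P(|u^\top\vec\phi(x)|>s)\le2e^{-s^2/2}$. A union bound over a grid of polynomial size gives the second condition.

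The map $u\mapsto\|u^\top\vec\phi\|_{L^1}$ is 1-Lipschitz with mean at least $\sqrt{2/\pi}$. It therefore exceeds $3/4$ with probability at least $1-2e^{-cp}$. The range of $U$ is a uniformly distributed subspace, so a union bound over a $1/4$-net of size $9^L$ gives the third condition. ∎

Let $\nabla$ be the $L\times L$ matrix with $(\nabla y)_1=y_1$ and $(\nabla y)_l=y_l-y_{l-1}$ for $l\ge2$. Put $b=1/(8\sqrt L)$. Let $\mathbb P_0$ be the uniform law on the two cubes times $\{-1,1\}$, and let $\mathbb P_{U,W}$ have $\mathbb P_0$-density
$$1+t\,\vec\psi(z)^\top W\nabla U^\top\vec\phi(x)+t\,b\,y\,\vec\psi(z)^\top w_1. \tag{3}$$

**Lemma A.2.** Let $U,W$ be regular and $Lt^2\le\delta^2/32$. Then (3) is within $1/4$ of $1$, and $\mathbb P_{U,W}\in\mathcal M$ with $r=tb\,\vec\psi^\top w_1$. For every $h$, with $\vartheta=\int h\vec\phi$,
$$\mathcal R(h)\ge\frac{t^2}{8L}\big(\langle u_L,\vartheta\rangle-b\big)^2. \tag{4}$$

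*Proof.* The perturbation in (3) is at most $3tL\log^2n=o(1)$, and $X$ and $Z$ are uniform. The Sobolev sum is at most $2\delta^{-2}t^2\cdot64L\le B^2$.

If $g=g_0+\vec\phi^\top U\gamma$ with $g_0$ constant, then $\|\gamma\|\le4\|\vec\phi^\top U\gamma\|_{L^1}\le8\|g\|_{L^1}$. So $g\mapsto b\mathbf 1^\top\gamma$ has norm at most one on this subspace of $L^1$. By Hahn–Banach there is $h^\star\in\mathcal H$ with $\int h^\star=0$ and $U^\top\int h^\star\vec\phi=b\mathbf 1$. Since $\nabla\mathbf 1=e_1$, we get $\mathcal Ph^\star=tb\,\vec\psi^\top w_1=\mathbb E[Y\mid Z]$.

Finally, $2\mathcal R(h)\ge t^2\|W\nabla(U^\top\vartheta-b\mathbf 1)\|^2$, and $\|\nabla y\|^2\ge y_L^2/L$ by Cauchy–Schwarz. ∎

**Proof of Theorem 3.2.** Use resolution (1), $L=1$ and $t^2=\epsilon(p\vee\sqrt{pq})/n$, with $\epsilon\le1/32$. Draw $u,w$ independently and uniformly from the unit spheres, conditioned on being regular. Each conditioning at most doubles the density.

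Fix $u$ and average the law of the sample over $w$. With $w'$ an independent copy of $w$, the $\chi^2$ divergence of this mixture from $\mathbb P_0^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E\big(1+t^2(1+b^2)\langle w,w'\rangle\big)^n\le\min\big\{e^{2nt^2},\,4e^{2n^2t^4/q}\big\}\le4e^{2\epsilon p}.$$
The mutual information between $u$ and the sample is thus at most $\log4+2\epsilon p$.

Let $\hat\vartheta=\int\hat h\vec\phi$, with direction $\hat v$. For a fixed unit vector $v$ we have $\mathbb E\exp(p\langle u,v\rangle^2/4)\le2\sqrt2$. The Donsker–Varadhan inequality gives $\mathbb E\langle u,\hat v\rangle^2\le8\epsilon+o(1)$. By Cauchy–Schwarz, $\mathbb E\langle u,\hat\vartheta\rangle\le3R\sqrt\epsilon$, which is at most $b/2$ for small $\epsilon$. Now (4) and Jensen's inequality give $\mathbb E\,\mathcal R(\hat h)\ge t^2b^2/32$. ∎

Theorem 3.1 needs two more lemmas. The first replaces sampling by Gaussian noise.

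**Lemma A.3.** Let $F$ be a random $\mathbb P_0$-density with $|F-1|\le1/4$. Suppose $F-1$ lies in a fixed finite-dimensional subspace of $L^2(\mathbb P_0)$, with orthonormal coordinates $\mu$. Let $(S,V)$ be jointly distributed with $F$. Given $(F,S,V)$, draw $O_i\sim F$ and $G_i\sim\mathcal N(\mu,I/4)$ independently. Then
$$I(S;V,O_{1:n})\le I(S;V,G_{1:n}).$$

*Proof.* Replace the observations one at a time. By the chain rule, it suffices to show $I(S;O_i\mid H)\le I(S;G_i\mid H)$ for $H=(V,G_{<i},O_{>i})$. Put $\Delta=\mathbb E\|\mathbb E[\mu\mid S,H]-\mathbb E[\mu\mid H]\|^2$.

Bounding relative entropy by $\chi^2$ gives $I(S;O_i\mid H)\le\frac43\Delta$. Since $\|\mu\|\le1/4$, Hoeffding's lemma shows that $G_i$ given $H$ is sub-Gaussian with variance proxy $5/16$. The Donsker–Varadhan inequality with linear test functions gives $I(S;G_i\mid H)\ge\frac85\Delta$. ∎

**Lemma A.4.** Use resolution (2) with $L=\lceil2\log n\rceil$. Let $t^2=\epsilon\lambda$ for a sufficiently small absolute constant $\epsilon$, and let $\Lambda=2\sqrt n\,t\nabla$. Put
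$$M=W\Lambda U^\top+N,$$
where $N$ is an independent standard Gaussian matrix. There is a prior on regular pairs $(U,W)$ under which $(M,w_1,u_L)$ and $(M,w_1,-u_L)$ are at total variation distance $o(1)$.

*Proof.* Let $\mathcal G$ be the set of pairs with all singular values in $[1/2,2]$, and define
$$\mathcal Q(U,W)=\operatorname{tr}U(pI+\Lambda^\top\Lambda)U^\top+\operatorname{tr}W(qI+\Lambda\Lambda^\top)W^\top.$$
Take the prior density proportional to $\mathbf 1_{\mathcal G}\exp\{\frac12\|W\Lambda U^\top\|_F^2-\frac12\mathcal Q\}$. It is orthogonally invariant on both sides. By Lemma A.1, conditioning on regularity changes it by $o(1)$ in total variation, so we may omit that conditioning. The posterior density is proportional to
$$\mathbf 1_{\mathcal G}\exp\{\langle M,W\Lambda U^\top\rangle-\tfrac12\mathcal Q\}. \tag{5}$$
The exponent is quadratic in $(U,W)$.

*Step 1: the spectrum of $M$.* We have $\|\Lambda\|^2\le16\epsilon\sqrt{pq}\le\sqrt{pq}$. Suppose $p\le q$, transposing for this step otherwise, and write $\Theta=W\Lambda U^\top$. Then $\|\Theta\|\le4(pq)^{1/4}$. With probability $1-o(1)$,
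$$\|N^\top N-qI\|\le C\sqrt{pq},\qquad\|\Theta^\top N\|\le C\|\Theta\|\sqrt p.$$
On this event the singular values $\sigma_1,\dots,\sigma_m$ of $M$ satisfy $|\chi_i|\le C_1$, where $\chi_i=(\sigma_i^2-p-q)/\sqrt{pq}$ and $C_1$ is absolute. Fix such an $M$.

Put $d_i(z)=1-\chi_iz+z^2$ and $z_0=1/(20(C_1+1))$. Then $|d_i(z)-1|\le1/20$ for complex $|z|\le z_0$. Choose $\epsilon$ with $16\epsilon\le z_0/3$.

*Step 2: the posterior is nearly Gaussian.* Let $\tau_l$ be the singular values of $\Lambda$. Write $\tilde U_{il},\tilde W_{il}$ for the coordinates of $U,W$ in the singular bases of $M$ and $\Lambda$. The exponent in (5) splits over the pairs $(\tilde U_{il},\tilde W_{il})$, $i\le m$, with precision matrices
$$\begin{pmatrix}p+\tau_l^2&-\sigma_i\tau_l\\-\sigma_i\tau_l&q+\tau_l^2\end{pmatrix},\qquad\text{of determinant } pq\,d_i\big(\tau_l^2/\sqrt{pq}\big)>0.$$
The remaining coordinates have precision $(p\vee q)+\tau_l^2$. So (5) without its indicator defines a centered Gaussian law $\nu_M$.

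Under $\nu_M$ the entries $\tilde U_{il}$ are independent. Since $\tau_l^2\le z_0\sqrt{pq}$, their variances lie in $[0.9/p,\,2/m]$, and each column's variances sum to at most $1.2$. Hence $\mathbb E\tilde U^\top\tilde U$ is diagonal with entries in $[0.9,1.2]$, and
$$\mathbb E\|\tilde U^\top\tilde U-\mathbb E\tilde U^\top\tilde U\|_F^2\le CL^2/m.$$
The same holds for $\tilde W$, with $q$ in place of $p$. Thus $\nu_M(\mathcal G)=1-o(1)$, and the posterior is within $o(1)$ of $\nu_M$, uniformly over these $M$.

*Step 3: the two ends decouple.* Under $\nu_M$, the coordinates of $(w_1,u_L)$ in the singular bases of $M$ are independent across $i$. For $i\le m$, the covariance within the $i$th pair is
$$\frac{\sigma_i}{pq}\;e_1^\top\Lambda\;d_i\big(\Lambda^\top\Lambda/\sqrt{pq}\big)^{-1}e_L.$$
Expand $1/d_i$ in a power series. By Cauchy's estimate, its $k$th coefficient is at most $2z_0^{-k}$ in modulus. The terms with $k<L-1$ vanish, because $e_1^\top\Lambda$ is a multiple of $e_1^\top$ and $\Lambda^\top\Lambda$ is tridiagonal. The correlation $\varrho_i$ within the pair therefore satisfies
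$$|\varrho_i|\le C\sigma_i\|\Lambda\|3^{-L}/\sqrt{pq}\le C\sqrt n\,3^{-L}.$$
The relative entropy between the laws of $(w_1,u_L)$ and $(w_1,-u_L)$ is $\sum_{i\le m}2\varrho_i^2/(1-\varrho_i^2)$. This is $o(1)$ because $m\le n$. ∎

**Proof of Theorem 3.1.** Draw $(U,W)$ from the prior of Lemma A.4 and sample from $\mathbb P_{U,W}$. By (2), Lemma A.2 applies. Let $S$ be an independent uniform sign and put $V=(w_1,Su_L)$.

The Gaussian observations of Lemma A.3 have a sufficient statistic consisting of $M$ and a noisy copy of $w_1$. The latter is redundant given $V$. For a uniform sign, mutual information is at most $\log2$ times the total variation distance between the two conditional laws. Lemmas A.3 and A.4 thus give $I(S;V,O_{1:n})=o(1)$.

By Pinsker's inequality, $(O_{1:n},w_1,u_L)$ and $(O_{1:n},w_1,-u_L)$ are at distance $o(1)$. Any $\hat\vartheta$ computed from the sample and $r$ therefore has $\langle u_L,\hat\vartheta\rangle\le0$ with probability at least $1/2-o(1)$. On this event, (4) gives $\mathcal R(\hat h)\ge\epsilon\lambda/(512L^2)$. We conclude by (2). ∎

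### A.2 Upper bounds

We first record some consequences of Assumption 2.1. Let $A'$ consist of the rows $\mathbb E[\psi_k(Z)\boldsymbol\phi^\top]$ of level above $J$, and let $\theta^\star=\theta(h^\star)$. Then $\|\theta^\star\|\le\sqrt2$. Since $\mathbb E[\psi_k(Z)Y]=\sum_if_{ki}\int h^\star\phi_i$, item 3 gives
$$\|A'\|_F+\|A\theta^\star\|\le C\delta2^{-J},\qquad\|(I-\Pi_j)\mathcal A\|_F\le C\delta2^{-j}/\sqrt\lambda. \tag{6}$$
By Parseval's identity and $p_Z\ge1/B$,
$$\mathcal R(h_\theta)\le C\big(\|A\theta\|^2+\|A'\theta\|^2\big). \tag{7}$$
Since $f$ and $Y$ are bounded, every fixed matrix $H$ satisfies
$$\mathbb E(\boldsymbol\psi^\top H\boldsymbol\phi)^2\le C\|H\|_F^2. \tag{8}$$
This also holds when $\boldsymbol\psi$ and $\boldsymbol\phi$ come from independent observations.

**Lemma A.5.** Fix a matrix $G$ and let $\Pi$ project on the range of $AG$. Put $\Xi_s=(\hat A_s-A)G$ and
$$\eta=\|\Pi\Xi_1\|^2+\|\Pi\Xi_2\|^2+\|\Xi_1^\top\Xi_2\|.$$
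If $\hat\gamma$ minimizes $\hat Q(G\gamma)$ over a subset of the ball of radius $R$, then every $\gamma$ in that subset satisfies
$$\|AG\hat\gamma\|^2\le3\|AG\gamma\|^2+4R^2\eta.$$

*Proof.* We have
$$\hat Q(G\gamma)-\|AG\gamma\|^2=\langle AG\gamma,\Pi(\Xi_1+\Xi_2)\gamma\rangle+\langle\Xi_1\gamma,\Xi_2\gamma\rangle.$$
The right side is at most $\frac12\|AG\gamma\|^2+R^2\eta$ in absolute value. Apply this at $\hat\gamma$ and at $\gamma$. ∎

Next we study the noise $\mathcal E=\Omega(\hat{\mathcal A}-\mathcal A)\Omega$. Call the $X$ side *narrow* if $p\le q$, and otherwise call the $Z$ side narrow. The other side is *wide*. Put $M=p\vee q$ and $\kappa=(M/m)^{1/4}$, so that
$$n\lambda=\sqrt{Mm}=m\kappa^2.$$

Let $\Omega_\circ$ equal $\Omega^{1/3}$ on the narrow side and zero on the wide side. Let $\Omega_\bullet$ equal $\Omega$ on the wide side and zero on the narrow side. Summing over levels gives $\|\Omega_\circ\|_F^2\le C_2m$ and $\|\Omega_\bullet\|_F^2\le C_2M$, for a constant $C_2\ge2$. Call a contraction $D$ *thin* if $\|D\|_F^2\le C_2m$.

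Let $v$ and $w$ be the images of $(\boldsymbol\phi,\boldsymbol\psi)$ under $\Omega_\circ$ and $\Omega_\bullet$. Then $\|v\|^2\le Cm$, $\|w\|^2\le CM$, and
$$\mathcal E=\pm\big(N\Omega_\circ^2-\Omega_\circ^2\tilde N^\top\big),\qquad N=\frac{\rho}{n\sqrt\lambda}\sum_{i=1}^n\big(w_iv_i^\top-\mathbb E\,wv^\top\big),$$
where $\tilde N$ is an independent copy of $N$.

A *monomial of degree $k$* is a product $V=D_0F_1D_1\cdots F_kD_k$, where each $F_l\in\{N\Omega_\circ^2,\Omega_\circ^2\tilde N^\top\}$ and the $D_l$ are deterministic contractions. An event is *overwhelming* if it fails with probability at most $\exp(-n^c)$.

**Lemma A.6.** Under either resolution, let $V$ be a monomial of degree $1\le k\le\log^5n$. The following hold with $C$ independent of $\rho$.

1. With overwhelming probability, $\|V\|\le(C\rho)^k\kappa^s$, where $s$ counts how many of $D_0,D_k$ are not thin.
2. For fixed unit vectors $x,y$, we have $\mathbb E(y^\top Vx)^2\le(C\rho)^{2k}/m$.

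*Proof.* We use the sharp matrix concentration theorem of [21, Section 2.3.2]. Let $S$ be a sum of independent centered self-adjoint $d\times d$ matrices, each of norm at most $R$. Let $\sigma^2=\|\mathbb ES^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $S$. With probability at least $1-2de^{-t}$,
$$\|S\|\le2\sigma+C\big(\sqrt{\upsilon\sigma}\,(\log d)^{3/4}+\upsilon\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$
For $t\ge1\vee\log d$, the right side is at most $C(\sigma+(\upsilon+R)t^2)$.

Apply this to the self-adjoint dilation of $KN$, with $K$ fixed. By (8),
$$\sigma\le C\rho\frac{\|K\Omega_\bullet\|_F+\sqrt m\|K\|}{\sqrt{n\lambda}},\qquad \upsilon\le\frac{C\rho\|K\|}{\sqrt{n\lambda}},\qquad R\le\frac{C\rho\sqrt m\,\sup\|Kw\|}{n\sqrt\lambda},$$
where the supremum runs over the possible values of $w$. Taking $t^2=\sqrt m\wedge\lambda^{-1/2}$ gives, with overwhelming probability,
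$$\|KN\|\le C\rho\left(\frac{\|K\Omega_\bullet\|_F}{\kappa\sqrt m}+\frac{\|K\|}{\kappa}+\frac{\sup\|Kw\|}{\sqrt M}\right). \tag{9}$$
For a contraction $D$ this gives $\|DN\|\le C\rho\kappa$, and $\|DN\|\le C\rho$ if $D$ is thin.

Now let $K=\Omega_\circ\tilde N^\top D$, which is independent of $N$. With overwhelming probability, $\|K\|\le C\rho\kappa$ and $\|K\|_F\le C\rho\kappa\sqrt m$. Also $\sup\|Kw\|\le C\rho\sqrt M$. To see this, apply the thin bound to the row $w^\top D^\top/\|w\|$ on a polynomially fine grid of the sample space, on which the features have polynomial Lipschitz constants. So (9) gives
$$\|\Omega_\circ\tilde N^\top DN\|\le C\rho^2.$$

*Item 1.* Group each $N$ outside $F_1$ with what precedes it, as $\Omega_\circ DN$ or $\Omega_\circ\tilde N^\top DN$. Group each remaining $\tilde N^\top$ outside $F_k$ with what follows it, as $\tilde N^\top D\Omega_\circ$. The groups are disjoint because each $F_l$ carries two copies of $\Omega_\circ$. Only $D_0N$ and $\tilde N^\top D_k$ can remain, and the bounds above prove item 1. The same proof applies if one observation is omitted.

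*Item 2.* Write $g=y^\top Vx$. Let $\Delta_i$ be the $i$th summand of $N$, and substitute $N=(N-\Delta_i)+\Delta_i$. Let $g_{i,I}$ be the term in which $\Delta_i$ occupies exactly the positions in $I$, and suppose $s=|I|\ge1$.

Express each $\mathbb E\,wv^\top$ in these positions as an average over a fresh observation. Then $g_{i,I}$ is a signed sum of $2^s$ conditional expectations of products
$$\Big(\frac{\rho}{n\sqrt\lambda}\Big)^s\big(y^\top V_0w^{(1)}\big)\prod_{l=1}^{s-1}\big(v^{(l)\top}\Omega_\circ^2V_lw^{(l+1)}\big)\,\big(v^{(s)\top}\Omega_\circ^2V_sx\big).$$
Each pair $(w^{(l)},v^{(l)})$ comes from observation $i$ or from a fresh one. The $V_l$ are monomials of total degree $k-s$ that omit observation $i$, so they are independent of these pairs.

Apart from the factors $(C\rho)^{\deg V_l}$, item 1 gives
$$\|y^\top V_0\|\le\kappa,\qquad\|\Omega_\circ^2V_sx\|\le1,\qquad\|\Omega_\circ^2V_l\|_F\le C\kappa\sqrt m.$$
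Applied conditionally on the pairs, it also bounds each inner bracket by $\|v^{(l)}\|\|w^{(l+1)}\|\le Cn\sqrt\lambda$. Exceptional events are negligible, since all these quantities are at most $n^{Ck}$.

Apply (8) to the product of the two outer brackets, and use the last bound on the inner ones. This gives
$$\mathbb E\,g_{i,I}^2\le(C\rho)^{2k}\frac{\kappa^2}{n^2\lambda}=\frac{(C\rho)^{2k}}{nm}.$$
If $s\ge2$, treat the first inner bracket by Cauchy–Schwarz and (8) instead. This gives
$$\mathbb E|g_{i,I}|\le(C\rho)^k\frac{\kappa^2\sqrt m}{n^2\lambda}=\frac{(C\rho)^k}{n\sqrt m}.$$
By transposition, both bounds also hold for the observations in $\tilde N$.

There are at most $2^k$ sets $I$, and $g_{i,\emptyset}$ does not depend on observation $i$. The Efron–Stein inequality therefore gives $\operatorname{Var}g\le(C\rho)^{2k}/m$.

For the mean, expand $F_1$ into its summands. This gives $g=\sum_i\sum_{I\ni1}g_{i,I}$, with $i$ ranging over the fold of $F_1$. The terms with $I=\{1\}$ have mean zero, so $|\mathbb Eg|\le(C\rho)^k/\sqrt m$. ∎

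**Proof of Theorem 4.1.** Here $J=0$ and $\Omega=I$. With $\rho=1$, each $\hat A_s-A$ is $\sqrt\lambda$ times $N$, $\tilde N$ or a transpose. Apply Lemma A.5 with $G=I$, $R=\sqrt2$ and $\gamma=\theta^\star$.

If $p\le q$, then $\Pi$ has rank at most $p+2$ and is thin, so Lemma A.6(1) gives $\mathbb E\eta\le C\lambda$. If $p>q$, it gives $\mathbb E\eta\le C\lambda\kappa^2=Cp/n$. By (1) and (6), $\mathbb E\|A\theta(\hat h_{\mathcal H})\|^2\le C\delta^2$.

For $h\in\mathcal H$, the omitted coefficients $f_{ki}$ contribute at most $C\delta^2$ to the risk. Thus $\mathcal R(h)\le C(\|A(\theta(h)-\theta^\star)\|^2+\delta^2)$, and the theorem follows. ∎

From now on we use the parameters of Section 4.2, with $\rho$ fixed so that $C\rho\le1/8$ in Lemma A.6. The bases in expressions $C^L$ do not depend on $c_0$. The next lemma shows that the empirical candidates are accurate in every fixed direction, even though their errors may be large in norm.

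**Lemma A.7.** There is an overwhelming event $\mathcal O$ on which $\hat\Gamma$ exists and, for $|\mathbf j|\le2L$, the untruncated candidates satisfy $\hat g_{\mathbf j}-g_{\mathbf j}=\Omega\Gamma\xi_{\mathbf j}$, where
$$\mathbb E\big[\|\xi_{\mathbf j}\|^2\mathbf 1_{\mathcal O}\big]\le C^L\kappa^2,\qquad \mathbb E\big[\|K\xi_{\mathbf j}\|^2\mathbf 1_{\mathcal O}\big]\le C^L\|K\|_F^2/m$$
for every fixed $K$.

*Proof.* Since $\mathcal A$ is skew-symmetric, $\Gamma$ is a contraction. Let $k_0=\lceil\log^3n\rceil$, and let $\mathcal O$ be the event that $\|(\mathcal E\Gamma)^k\|\le4^{-k}n$ for all $k\le k_0$. It is overwhelming by Lemma A.6, as $\kappa^2\le n$. On this event,
$$\hat\Gamma=\Gamma\sum_{k\ge0}(-\mathcal E\Gamma)^k.$$
The series and its truncation at $k_0$ have norm at most $2n$, and they differ by at most $Cn^24^{-k_0}$.

By definition, $\hat g_{\mathbf j}$ is a linear combination of vectors $\Omega\hat\Gamma D_1\cdots\hat\Gamma D_s\mathbf e$ with $1\le s\le2L+1$. The $D_l$ are deterministic contractions, and the coefficients are deterministic with absolute sum at most $C^L$. Truncating every series changes $\xi_{\mathbf j}$ by at most $C^L(2n)^{2L+3}4^{-k_0}$, which is below every power of $n$.

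After truncation, the terms free of $\mathcal E$ add up to $g_{\mathbf j}$. In each of the vectors above, the remaining terms have the form $\pm\Omega\Gamma V\mathbf e$, with at most $2^{k+s}\cdot2^k$ monomials $V$ of each degree $k\le\log^5n$. By Lemma A.6, the $L^2$ norms of $\|V\mathbf e\|$ and of $y^\top V\mathbf e$, for unit $y$, are at most $2\cdot8^{-k}\kappa$ and $8^{-k}/\sqrt m$. Sum over $k$ by Minkowski's inequality, and then over the rows of $K$. ∎

It remains to show that the population candidates span a good solution.

**Lemma A.8.** There are coefficients $|\gamma_{\mathbf j}|\le2\cdot16^L$ such that $g=\sum_{|\mathbf j|\le2L}\gamma_{\mathbf j}g_{\mathbf j}$ satisfies
$$\|\mathcal Ag\|+|\langle\mathbf e,g\rangle+1|\le C/L.$$

*Proof. Step 1: the size of $T_j$.* Since $\Gamma^\top=\Sigma\Gamma\Sigma$, the matrices $T$ and $T_j$ are symmetric. The definitions give
$$\Sigma T=\mathcal A\Omega\Gamma\Omega^{-1}=\mathcal A-\mathcal A\Omega\Gamma\Omega\mathcal A=(I-\Sigma T\Omega^2)\mathcal A,\qquad \Omega\Gamma\Omega^{-1}=I-\Omega^2\Sigma T. \tag{10}$$
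We claim that, for a constant $K\ge1$,
$$\|T_j\|\le K^{j+1},\qquad\|T_j\|_{(L)}\le KL2^{-j}. \tag{11}$$
The first bound, and the second for $j=0$, follow from $\|I-\Gamma\|\le1$.

For $j\ge1$, put $Q=\Pi_j-\Pi_{j-1}$, so that $\|T_j\|_{(L)}\le2\|Q\Sigma T\|_{(L)}$. By (10),
$$Q\Sigma T=Q\mathcal A\big(\Omega\Gamma\Pi_0+I-\Pi_0\big)-(Q\mathcal A)\,\Omega\Gamma\Omega\,\big(\mathcal A(I-\Pi_0)\big).$$
By (2) and (6), $\|Q\mathcal A\|_F\le C\sqrt L2^{-j}$ and $\|\mathcal A(I-\Pi_0)\|_F\le C\sqrt L$. Use $\|H\|_{(L)}\le\sqrt L\|H\|_F$ on the first term and $\|HH'\|_{(L)}\le\|H\|_F\|H'\|_F$ on the second. This proves (11).

In particular, $\|T\|\le CL$. By (6) and (10), $\|T\theta^\star\|\le CL^{3/2}2^{-J}\le1/L$.

*Step 2: layers.* Put $\bar T_j=(4K)^{-j-1}T_j$ and $x_{\mathbf j}=\bar T_{j_1}\cdots\bar T_{j_k}\mathbf e$, so that $\|x_{\mathbf j}\|\le4^{-|\mathbf j|}$. The sum $S=\sum_{\mathbf j}x_{\mathbf j}x_{\mathbf j}^\top$ over all words has norm at most $2$ and satisfies
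$$S=\mathbf e\mathbf e^\top+\sum_j\bar T_jS\bar T_j.$$
Let $P_i$ be the spectral projection of $S$ on $(4^{-i},\infty)$, and let $E_i=P_i-P_{i-1}$. Note that $P_{-1}=0$. From $\bar T_jP_i\bar T_j\preceq4^iS$ and $\mathbf e\mathbf e^\top\preceq S$ we obtain
$$\|(I-P_{i'})\bar T_jP_i\|\le2^{i-i'},\qquad\|(I-P_i)\mathbf e\|\le2^{-i}. \tag{12}$$
Letting $i'\to\infty$ shows that $T$ preserves the range of $S$, and hence its kernel.

For $k\ge1$, Ky Fan's variational formula, (11) and (12) give
$$\sum_{i=0}^{2L-1}\|E_{i+k}T_jE_i\|\le2L\min\big\{K2^{-j},\,(4K)^{j+1}2^{1-k}\big\}.$$
Use $\min(x,y)\le x^{1-2\mu}y^{2\mu}$, with $\mu>0$ small enough that the result is summable in $j$. Writing $t_{i,k}=\|E_{i+k}TE_i\|$, we get
$$\sum_{i=0}^{2L-1}t_{i,k}\le CL\,4^{-\mu k}. \tag{13}$$

*Step 3: a cutoff that almost commutes with $T$.* Define
$$\tau_l=\sum_{k\ge1}2^{\mu k}\sum_{i:\ 0\le i\le l<i+k}t_{i,k}.$$
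By (13), $\sum_{l<2L}\tau_l\le CL$. So there is a set $\mathcal I\subset\{L,\dots,2L-1\}$ with $|\mathcal I|\ge L/2$ on which $\tau_l\le C$. Put
$$\bar P=\frac1{|\mathcal I|}\sum_{l\in\mathcal I}P_l=\sum_i\pi_iE_i.$$
Then $0\le\pi_i-\pi_{i+k}\le2k/L$. This difference is nonzero only if $\mathcal I$ meets $[i,i+k)$, in which case $t_{i,k}\le C2^{-\mu k}$. Moreover,
$$T\bar P-\bar PT=\sum_{k\ge1}(H_k-H_k^\top),\qquad H_k=\sum_i(\pi_i-\pi_{i+k})E_{i+k}TE_i.$$
The blocks of $H_k$ have mutually orthogonal domains and ranges, so $\|H_k\|\le Ck2^{-\mu k}/L$. Hence $\|T\bar P-\bar PT\|\le C/L$, and therefore $\|T\bar P\theta^\star\|\le C/L$. By (12), $|\langle\mathbf e,\bar P\theta^\star\rangle+1|\le2^{1-L}$.

*Step 4: the coefficients.* The vector $\bar P\theta^\star$ lies in the range of $P_{2L}$, so it equals $Sy$ with $\|y\|\le2\cdot16^L$. Put $x=\sum_{|\mathbf j|\le2L}\langle x_{\mathbf j},y\rangle x_{\mathbf j}$. Then
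$$\|x-\bar P\theta^\star\|\le\|y\|\sum_{k>2L}8^{-k}\le4^{-L},$$
so $\|Tx\|+|\langle\mathbf e,x\rangle+1|\le C/L$. The vector $g=\Omega\Gamma\Omega^{-1}x$ has the required form. By (10), $\|\mathcal Ag\|=\|Tx\|$ and $\|g-x\|\le\|Tx\|$. ∎

**Proof of Theorem 4.2.** *Step 1: few directions matter.* Let $\nu=\alpha\wedge\beta$ and $i_0=m^{2/(2+\nu)}$. Delete from $\Omega\mathcal A\Omega$ the rows and columns of the narrow basis functions of index at most $i_0$. If the $X$ side is narrow, delete those of $\mathbf e$ as well. This perturbation has rank at most $Ci_0$. By Assumption 2.1, what remains has squared Frobenius norm at most $Ci_0^{-2/\nu}/\lambda\le CLi_0$.

With $\sigma_i$ the singular values of $\Omega\mathcal A\Omega$, it follows that
$$\|I-\Gamma\|_F^2\le\sum_i(1\wedge\sigma_i^2)\le CLi_0.$$
Since $\Pi_0\mathcal A\Omega\Gamma=\Pi_0(I-\Gamma)$, this and (6) give
$$\|\mathcal A\Omega\Gamma\|_F^2/m\le CL\,m^{-\nu/(2+\nu)}. \tag{14}$$

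*Step 2: a good feasible point.* On one pair of folds, let $\hat g=\sum\gamma_{\mathbf j}\hat g_{\mathbf j}$, with untruncated candidates and the coefficients of Lemma A.8. By Lemma A.7 and (14),
$$\mathbb E\big[\big(\|\mathcal A(\hat g-g)\|^2+\langle\mathbf e,\hat g-g\rangle^2\big)\mathbf 1_{\mathcal O}\big]\le C^Lm^{-\nu/(2+\nu)}.$$
The same lemma shows that some candidate is set to zero with probability at most $C^L/n$.

Choose $c_0$ small. Since $m$ is at least a fixed power of $n$, Markov's inequality shows that, with probability at least $1-n^{-c}$, no candidate is set to zero, $\|\mathcal A\hat g\|\le C/L$ and $\langle\mathbf e,\hat g\rangle\le-1/2$. Rescaling by a factor of at most $2$ gives coefficients of norm at most $4\cdot32^L\le64^L$. We obtain a feasible $\gamma$ with
$$\|AG\gamma\|^2\le C\lambda/L^2.$$

Take $\ell=\lceil1/c\rceil$. All $\ell$ pairs fail with probability at most $1/n$. In that case we compare with the feasible point $G\gamma=-\mathbf e$, for which $\|A\mathbf e\|\le C$. Hence the minimum of $\|AG\gamma\|^2$ over feasible $\gamma$ has expectation at most $C\lambda/L^2$.

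*Step 3: the final fit.* Lemma A.7 and $\|g_{\mathbf j}\|\le C^L$ give
$$\mathbb E\|G\|_F^2\le C^L\sqrt{p/m},\qquad\mathbb E\|A'G\|_F^2\le C^L\|A'\|_F^2\le C^L\lambda m^{-1/\beta}.$$
For the first inequality when $p>q$, use $\kappa^2=\sqrt{p/m}$. When $p\le q$, take $K$ to be the $X$ rows of $\Omega\Gamma$, for which $\|K\|_F^2\le Cm$. Outside $\mathcal O$ the columns have norm at most $n$, so that event is negligible.

Conditionally on $G$, (8) gives $\mathbb E\|K\Xi_s\|_F^2\le C\|K\|_F^2\|G\|_F^2/n$ for fixed $K$. Apply this with $K=\Pi$, with $K=I$, and, conditionally on $\Xi_1$, with $K=\Xi_1^\top$. The matrix $G$ has at most $\ell4^L+1$ columns, and $A$ has at most $2q\sqrt m$ rows. Therefore
$$\mathbb E\eta\le C^L\,\frac{\sqrt q\,m^{1/4}}{n}\sqrt{p/m}=C^L\lambda m^{-1/4}.$$
By (7) and Lemma A.5 with $R=64^L$,
$$\mathbb E\,\mathcal R(\hat h)\le C\lambda/L^2+C^L\lambda\big(m^{-1/4}+m^{-1/\beta}\big).$$
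For $c_0$ small, the last term is at most $\lambda n^{-c}$. The theorem follows from (2). ∎

## B Comparison with SAGD-IV

The main theorem of [1] bounds the excess risk by two optimization terms plus a multiple of $\sqrt\zeta$, where
$$\zeta=\|\Phi-\hat\Phi\|^2_{L^2(\mathbb P_X\otimes\mathbb P_Z)}+\|r-\hat r\|^2_{L^2(Z)}+\|\mathcal P-\hat{\mathcal P}\|^2_{\mathrm{op}}.$$
On the part of $\mathcal M$ with uniform marginals, $\Phi=f$. The classical hypercube bound for density estimation [23], with products of mean-zero bumps, shows that the worst-case order of $\sqrt\zeta$ is at least $n^{-1/(2+\alpha+\beta)}$. This is the first row of the table in Section 1.2.

Replacing $\sqrt\zeta$ by $\zeta$ would not close the gap, because $2/(2+\alpha+\beta)$ is smaller than both $a$ and $2/(2+\alpha)$. No bound linear in the squared error of the density ratio can therefore give the optimal rate, even among bounded estimators.

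A different analysis of SAGD-IV might do better, but it cannot pass Theorem 3.2, since the output is an average of points in a fixed bounded convex set. Theorem 4.1 shows that this limit is attainable in $\mathcal H$. Theorems 3.1 and 4.2 give the exact further gain from leaving the set.
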